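# A MULTIPLICATIVE EHRHARD INEQUALITY AND DETECTION OF GAUSSIAN STOCHASTIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

Detection of a Gaussian random signal with unknown intensities in white Gaussian noise is considered. For shifts of a Gaussian measure, the best possible convexity property is Ehrhard's inequality. Its counterpart for variances is obtained: if $\mu_n$ is the law of the energies of $n$ independent standard complex Gaussian variables, then $-\ln(1-\mu_n(A))$ is log-concave under coordinatewise geometric means of arbitrary Borel sets. The inequality is sharp in every dimension. It implies that the equivalent signal-to-noise ratio of any Bayes or likelihood ratio test is a convex function of the channel signal-to-noise ratios, all taken in a logarithmic scale. It also gives a Brunn–Minkowski inequality for the minimax miss probability. For real observations the same holds in a power scale.

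## § 1. Introduction

**1. The detection problem.** The observations $y_{ij}$ are divided into channels $i=1,\ldots,n$, with $j=1,\ldots,m_i$. Two hypotheses are tested:
$$
\mathcal H_0:\ y_{ij}=\xi_{ij},\qquad \mathcal H_1:\ y_{ij}=s_{ij}+\xi_{ij}. \tag{1}
$$
Here $\xi_{ij}\sim\mathcal N(0,1)$ and $s_{ij}\sim\mathcal N(0,\sigma_i^2)$ are all independent. About $\boldsymbol\sigma=(\sigma_1,\ldots,\sigma_n)$ it is known only that it lies in a given set $\mathcal E$.

The case $m_i\equiv1$ is the model of Burnashev [1]. The case $m_i\equiv2$ describes a complex (narrow-band) signal. It also describes the Fourier coefficients of a real stationary sequence on a circle, apart from at most two frequencies.

The energies $x_i=\frac12\sum_j y_{ij}^2$ form a sufficient statistic $x\in\mathbb R_+^n=(0,\infty)^n$. Under $\mathcal H_0$, $x_i$ is distributed as $\chi^2_{m_i}/2$, and under $\mathcal H_1$ it is multiplied by $1+\sigma_i^2$. The logarithm of the likelihood ratio is
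$$
r(x,\boldsymbol\sigma)=\sum_{i=1}^n\left[\frac{\sigma_i^2x_i}{1+\sigma_i^2}-\frac{m_i}{2}\ln(1+\sigma_i^2)\right]. \tag{2}
$$
A test accepts $\mathcal H_0$ when $x$ lies in a decision region $\mathcal A\subset\mathbb R^n_+$. Its false alarm and miss probabilities are denoted by $\alpha(\mathcal A)$ and $\beta(\mathcal A,\boldsymbol\sigma)$. The minimax miss probability is
$$
\beta(\alpha,\mathcal E)=\inf_{\alpha(\mathcal A)\le\alpha}\ \sup_{\boldsymbol\sigma\in\mathcal E}\beta(\mathcal A,\boldsymbol\sigma). \tag{3}
$$

Vectors are compared coordinatewise. A set $A\subset\mathbb R_+^n$ is *lower* if $x\in A$ and $0<x'\le x$ imply $x'\in A$. We call a region $\mathcal A$ *regular* if it is closed, convex and lower, and $0<\alpha(\mathcal A)<1$. By (2), all nontrivial Bayes regions and likelihood ratio regions,
$$
\Big\{x:\int e^{r(x,\boldsymbol\sigma)}\pi(d\boldsymbol\sigma)\le T\Big\},\qquad
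\Big\{x:\sup_{\boldsymbol\sigma\in\mathcal E}[r(x,\boldsymbol\sigma)-T(\boldsymbol\sigma)]\le0\Big\},
$$
are regular.

**2. Convexity with respect to variances.** When the hypotheses differ by a shift, the minimax problem can be analysed by means of convexity properties of Gaussian measures [2]. In [1, Remark 2] it was noted that similar properties for variances were lacking, and only monotonicity was used there. Further results on replacing $\mathcal E$ by one point, at the level of error exponents, are in [3, 4].

For shifts there are two levels of convexity. The first is log-concavity. The second, which cannot be improved, is the Ehrhard–Borell inequality [5, 6]
$$
\Phi^{-1}\big(\gamma_n((1-\lambda)A+\lambda B)\big)\ge(1-\lambda)\Phi^{-1}(\gamma_n(A))+\lambda\Phi^{-1}(\gamma_n(B)), \tag{4}
$$
where $\gamma_n$ is the standard Gaussian measure and $\Phi$ is the $\mathcal N(0,1)$ distribution function.

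For variances the first level is available in the geometric literature. Log-concavity of $\beta$ in the logarithms of the variances follows from the multiplicative Prékopa–Leindler inequality, or from the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [7]; see [8, 9] for recent extensions. However, log-concavity says almost nothing about probabilities close to one, so it does not register how small $\alpha$ is.

Sharp first-order bounds for a common dilation of all coordinates are given by the S-inequality of Latała and Oleszkiewicz [10] and, for complex coordinates and lower sets, by Nayar and Tkocz [11]. Versions of (4) for symmetric sets and for radial measures are studied in [12, 13]. They concern the usual addition of sets, which corresponds to shifts.

**3. Main results.** In this paper the second level is obtained. Theorem 1 in § 2 is the analogue of (4) in which sums are replaced by coordinatewise products and the Gaussian measure by the exponential one. It strengthens log-concavity and contains the inequality of [11] as a limiting case.

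To describe its meaning for detection, take one channel with $m_1=2$. The optimal test then has $1-\beta=\alpha^{1/(1+\sigma^2)}$. So for an arbitrary test it is natural to introduce the *gain*
$$
G=\ln\frac{\ln\alpha}{\ln(1-\beta)}. \tag{5}
$$
This is the value of $\ln(1+\sigma^2)$ for the single complex channel that has the same two error probabilities. We describe the alternative by the coordinates
$$
\theta_i=\ln(1+\sigma_i^2)\quad(m_i\ge2),\qquad \theta_i=3\big[1-(1+\sigma_i^2)^{-1/3}\big]\quad(m_i=1). \tag{6}
$$
They range over a convex set $\Theta$, and below $\mathcal E$ is regarded as a subset of $\Theta$.

In § 3 it is shown that the gain of every regular region is a convex function of $\theta$. In § 4 it is shown that the minimax gain is a convex function of the set $\mathcal E$, and reduction of $\mathcal E$ is discussed. For $m_i\equiv2$ these results are best possible. For $m_i=1$ we do not claim that they are (see Remark 3).

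Only the monotone case of Theorem 1 is needed in §§ 3, 4, and it has an elementary proof, given in § 2. The general case is proved in § 5. Two facts about the $\chi^2$ distribution are proved in the Appendix.

## § 2. The main inequality

**1. Statement.** Fix $0<\lambda<1$. For $a,b\in[0,\infty]$ put
$$
a\#b=a^{1-\lambda}b^{\lambda},
$$
with the convention $0\cdot\infty=0$. For vectors this operation is applied coordinatewise, and $A\#B=\{x\#x':x\in A,\ x'\in B\}$.

Let $\mu_n$ be the measure with density $e^{-x_1-\cdots-x_n}$ on $\mathbb R_+^n$. For a Borel set $A$ and a Borel function $g:\mathbb R^n_+\to[0,\infty]$ denote
$$
\Lambda(A)=-\ln(1-\mu_n(A)),\qquad \Lambda(g)=-\ln\int e^{-g}\,d\mu_n .
$$

**Theorem 1.** *Let $g_0,g_1,g:\mathbb R_+^n\to[0,\infty]$ be Borel functions such that*
$$
g(x\#x')\ge g_0(x)\#g_1(x')\qquad\text{for all }x,x'. \tag{7}
$$
*Then*
$$
\Lambda(g)\ge\Lambda(g_0)\#\Lambda(g_1). \tag{8}
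$$
*In particular, for any Borel sets with $A\#B\subset C$,*
$$
\Lambda(C)\ge\Lambda(A)^{1-\lambda}\Lambda(B)^{\lambda}. \tag{9}
$$

Inequality (9) is (8) for the functions equal to $\infty$ on the corresponding set and to $0$ outside it. It is an equality for $A=\{x_1\le a\}$, $B=\{x_1\le b\}$ and $C=A\#B$.

*Remark* 1. In the variables $\ln x_i$, the measure $\mu_n$ becomes the product $\nu_n$ of Gumbel laws with distribution function
$$
F(s)=1-\exp(-e^s).
$$
Inequality (9) is then exactly (4), with $(\gamma_n,\Phi)$ replaced by $(\nu_n,F)$. Since $\ln F$ is concave and increasing, it implies log-concavity of $\nu_n$.

Ivanisvili [14] proved that, among *even* laws with a smooth positive density and finite moments, only the Gaussian ones satisfy the functional Ehrhard inequality with their own distribution function. Theorem 1 shows that, for convex combinations, evenness cannot be dropped.

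**2. Reduction to $n=1$.** Suppose that (8) holds in dimensions $1$ and $n-1$. Put $\hat g(x_1)=\Lambda(g(x_1,\cdot))$, and define $\hat g_0,\hat g_1$ in the same way. By the case $n-1$, these three functions of one variable satisfy (7). By Fubini's theorem, $\Lambda(\hat g)=\Lambda(g)$, and likewise for $g_0,g_1$. So the case $1$ gives (8) in dimension $n$.

If $g_0,g_1$ are nonincreasing in every variable, then so are $\hat g_0,\hat g_1$. Therefore the next lemma proves Theorem 1 for such functions, and in particular for lower sets $A,B$.

**Lemma 1.** *Theorem 1 holds if $n=1$ and $g_0,g_1$ are nonincreasing.*

*Proof.* We may assume that $\Lambda(g_0),\Lambda(g_1)>0$. Decreasing $g_0,g_1$ preserves (7). By monotone convergence, it is therefore enough to consider finite nonincreasing step functions $g_i$ with finitely many steps, positive on $(0,l_i)$ and zero on $(l_i,\infty)$. Put
$$
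V_i(x)=-\ln\int_0^\infty e^{-g_i(x+s)-s}\,ds,\qquad 0\le x\le l_i .
$$
Then $V_i(0)=\Lambda(g_i)$, $V_i(l_i)=0$, and $V_i(x)<g_i(x+)$ for $x<l_i$. Outside the jumps of $g_i$,
$$
V_i'=e^{V_i-g_i}-1. \tag{10}
$$
Thus $V_i$ is continuous and piecewise smooth, and its one-sided derivatives lie in $(-1,0)$.

Define $x_i(t)$, $0\le t\le1$, by
$$
V_i(x_i(t))=(1-t)\Lambda(g_i).
$$
The function $x_i(t)$ is piecewise smooth and increases from $0$ to $l_i$. For all but finitely many $t$ we have
$$
p_i:=-V_i'(x_i(t))=\Lambda(g_i)/x_i'(t)\in(0,1),
$$
and (10) gives
$$
g_i(x_i(t))=(1-t)\Lambda(g_i)-\ln(1-p_i)=(1-t)\Lambda(g_i)+\sum_{k\ge1}\frac{p_i^k}{k}. \tag{11}
$$

Put $z(t)=x_0(t)\#x_1(t)$ and $V=\Lambda(g_0)\#\Lambda(g_1)$. By the inequality between the arithmetic and geometric means,
$$
z'=z\left[(1-\lambda)\frac{x_0'}{x_0}+\lambda\frac{x_1'}{x_1}\right]\ge x_0'\#x_1' .
$$
Hence $p:=V/z'\le p_0\#p_1<1$. Applying (7), and then Hölder's inequality to the two series (11), we get
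$$
g(z(t))\ge(1-t)V+\sum_{k\ge1}\frac{(p_0\#p_1)^k}{k}\ge(1-t)V-\ln(1-p).
$$
Consequently,
$$
e^{-g(z)-z}z'\le e^{-(1-t)V-z}(z'-V)=-\frac{d}{dt}\,e^{-(1-t)V-z(t)} .
$$
Integration over $0<t<1$ gives
$$
\int_0^{z(1)}e^{-g(z)-z}\,dz\le e^{-V}-e^{-z(1)}.
$$
The integral over $(z(1),\infty)$ is at most $e^{-z(1)}$. Therefore $\Lambda(g)\ge V$. $\triangle$

The use of a common parameter $t$ goes back to the Henstock–Macbeath proof of the Brunn–Minkowski inequality [15]. There $t$ is the fraction of the mass. Here it is the fraction of the conditional exponent $V_i$.

## § 3. Convexity of the gain

For a regular region $\mathcal A$, let $G(\mathcal A,\theta)$ be the gain (5) computed from $\alpha(\mathcal A)$ and $\beta(\mathcal A,\theta)$. It is finite, since all the distributions in (1) are equivalent.

**Theorem 2.** *For any $n$, any $m_1,\ldots,m_n$ and any regular region $\mathcal A$, the function $\theta\mapsto G(\mathcal A,\theta)$ is convex on $\Theta$. It is nondecreasing in each coordinate, and $G(\mathcal A,0)=0$.*

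For the proof, denote
$$
H_m(x)=-\ln\mathbf P(\chi^2_m/2>x),\qquad M_q(x,x')=\big[(1-\lambda)x^q+\lambda x'^{\,q}\big]^{1/q}.
$$
The next lemma is proved in the Appendix.

**Lemma 2.** *For $x,x'>0$,*
$$
H_m(x)\#H_m(x')\le H_m(x\#x')\quad(m\ge2),\qquad H_1(x)\#H_1(x')\le H_1(M_{1/4}(x,x')).
$$

*Proof of Theorem 2.* Put $c_i=1/(1+\sigma_i^2)$. By (6), $c_i=e^{-\theta_i}$ if $m_i\ge2$, and $c_i=(1-\theta_i/3)^3$ if $m_i=1$. Under the alternative $\theta$, the variables $H_{m_i}(c_ix_i)$ are independent and standard exponential. Hence
$$
\beta(\mathcal A,\theta)=\mu_n(\mathcal B(\theta)),\qquad
\mathcal B(\theta)=\big\{\big(H_{m_1}(c_1a_1),\ldots,H_{m_n}(c_na_n)\big):a\in\mathcal A\big\}.
$$
The set $\mathcal B(\theta)$ is lower, and it decreases when $\theta$ increases. This gives the monotonicity, and $G(\mathcal A,0)=0$ is immediate.

Take $\theta,\theta'\in\Theta$ and $a,a'\in\mathcal A$. Put
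$$
\theta''=(1-\lambda)\theta+\lambda\theta',\qquad a''=(1-\lambda)a+\lambda a'\in\mathcal A,
$$
and let $c,c',c''$ correspond to $\theta,\theta',\theta''$. If $m_i\ge2$, then
$$
(c_ia_i)\#(c_i'a_i')=c_i''\,(a_i\#a_i')\le c_i''a_i''.
$$
If $m_i=1$, then by Hölder's inequality
$$
M_{1/4}(c_ia_i,c_i'a_i')\le M_{1/3}(c_i,c_i')\,M_1(a_i,a_i')=c_i''a_i''. \tag{12}
$$
In both cases Lemma 2 gives
$$
H_{m_i}(c_ia_i)\#H_{m_i}(c_i'a_i')\le H_{m_i}(c_i''a_i'').
$$
Since $\mathcal B(\theta'')$ is lower, it contains $\mathcal B(\theta)\#\mathcal B(\theta')$. By (9), the function $\ln\Lambda(\mathcal B(\theta))$ is concave. It remains to note that
$$
G(\mathcal A,\theta)=\ln\ln\frac1{\alpha(\mathcal A)}-\ln\Lambda(\mathcal B(\theta)).\qquad\triangle
$$

*Remark* 2. Let $m_i\equiv2$. For the region $\{x_1\le T\}$ the gain equals $\theta_1$. Suppose that $\Psi$ is increasing and that $\Psi(\beta(\mathcal A,\theta))$ is concave in $\theta$ for all Bayes regions. These regions then show that $\Psi\circ F$ is concave. Hence the concavity of $\Psi(\beta)=(\Psi\circ F)(F^{-1}(\beta))$ already follows from Theorem 2. In this sense Theorem 2 is the strongest statement of its type.

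*Remark* 3. Let $m_i\equiv1$. The proof also covers all regions that are convex in the variables $y_i$ and invariant under changes of their signs, which is the class in [1, Lemma 1]. For them $M_{1/2}(a,a')\in\mathcal A$. Replacing (12) by $M_{1/4}\le M_{1/2}M_{1/2}$, we find that the gain is convex in the variables $(1+\sigma_i^2)^{-1/2}$.

The logarithmic scale cannot be used with the gain (5) when $m_i=1$. Indeed, the slope of $\ln H_1(e^s)$ tends to $1/2$ as $s\to-\infty$ and to $1$ as $s\to\infty$, so this function is not concave.

The exact real analogue of (9) would have, in place of $\Lambda(A)$, the half-width $w(A)$ of the symmetric strip with the same Gaussian measure. For general lower sets it is false. In the plane take
$$
A_c=\{\min(|y_1|,|y_2|)\le c\},\qquad B=[-R,R]^2,
$$
so that $A_c\#B\subset A_{c\#R}$. We have $w(A_c)\sim2c$ as $c\to0$, $w(A_c)\sim\sqrt2\,c$ as $c\to\infty$, and $w(B)\sim R$ as $R\to\infty$. For $\lambda=1/4$, $c\to0$ and $c\#R\to\infty$, the inequality would give $2^{1/2}\ge2^{3/4}$. Whether it holds for convex sets is left open here, as is the case of non-diagonal covariance matrices.

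## § 4. The minimax problem. Reduction of the set $\mathcal E$

In this section $0<\alpha<1$, and all sets of alternatives are nonempty compact subsets of $\Theta\setminus\{0\}$. Denote by $G(\alpha,\mathcal E)$ the gain (5) corresponding to $\beta(\alpha,\mathcal E)$. For a single point $\omega$ we write $G(\alpha,\omega)$, and we put $G(\alpha,0)=0$.

**1. Dependence on the set $\mathcal E$.** We first recall why the infimum in (3) is attained on a regular region with $\alpha(\mathcal A)=\alpha$. The randomized tests of level $\alpha$ form a convex weak-$*$ compact set. The priors on $\mathcal E$ form a convex weakly compact set. The average miss probability is affine and continuous in each of these two arguments, so a saddle point exists by the minimax theorem.

The test in the saddle point is most powerful against a mixture of alternatives. The likelihood ratio of that mixture strictly increases along every ray in $\mathbb R_+^n$, and so it has a continuous distribution. By the Neyman–Pearson lemma, the test is almost surely given by a Bayes region. Thus
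$$
G(\alpha,\mathcal E)=\max_{\mathcal A}\ \min_{\theta\in\mathcal E}G(\mathcal A,\theta), \tag{13}
$$
where the maximum is over regular regions with $\alpha(\mathcal A)=\alpha$.

**Theorem 3.** *For any sets $\mathcal E,\mathcal E'$ and $0<\lambda<1$,*
$$
G\big(\alpha,(1-\lambda)\mathcal E+\lambda\mathcal E'\big)\le(1-\lambda)G(\alpha,\mathcal E)+\lambda G(\alpha,\mathcal E'). \tag{14}
$$
*Moreover, $G(\alpha,\lambda\mathcal E)\le\lambda G(\alpha,\mathcal E)$, that is,*
$$
1-\beta(\alpha,\lambda\mathcal E)\le\exp\Big\{-|\ln\alpha|^{1-\lambda}\,\big|\ln(1-\beta(\alpha,\mathcal E))\big|^{\lambda}\Big\}. \tag{15}
$$
*Both are equalities if $m_1=2$ and the sets lie on the first coordinate axis.*

*Proof.* Let $\mathcal A$ be optimal for $(1-\lambda)\mathcal E+\lambda\mathcal E'$. Let $\theta$ and $\theta'$ minimize $G(\mathcal A,\cdot)$ on $\mathcal E$ and $\mathcal E'$, respectively. By Theorem 2, the left side of (14) is at most
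$$
G(\mathcal A,(1-\lambda)\theta+\lambda\theta')\le(1-\lambda)G(\mathcal A,\theta)+\lambda G(\mathcal A,\theta').
$$
Now (13) gives (14). The same argument, with the point $0$ in place of one of the sets, gives (15).

On the first axis the test $\{x_1\le\ln(1/\alpha)\}$ is uniformly most powerful. Hence there $G(\alpha,\mathcal E)=\min_{\mathcal E}\theta_1$, which gives the equality cases. $\triangle$

**Example.** Let $m_i\equiv2$ and $\alpha=10^{-6}$. Suppose that some set $\mathcal E$, of any shape and in any dimension, can be detected with miss probability $1/2$. Replace every $1+\sigma_i^2$ by its square. By (15), the new set can be detected with miss probability at most
$$
1-\exp\{-(\ln2)^2/\ln10^6\}<0.035 .
$$
The left side is attained for one channel. Log-concavity alone gives about $0.25$.

**2. Reduction.** In [1, § 2] a point $\theta$ is removed from $\mathcal E$ if it dominates a point $\theta_0$ that is kept. This is the case $t=0$ of the next statement.

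**Proposition 1.** *Let $\mathcal A$ be an optimal region for $\mathcal E_0$, and put $G_0=G(\alpha,\mathcal E_0)$. If $\theta\in\Theta$ satisfies*
$$
\theta\ge\theta_0+t(\theta_0-\omega)\quad\text{for some }\theta_0\in\mathcal E_0,\ \omega\in\Theta,\ t\ge0, \tag{16}
$$
*then*
$$
G(\mathcal A,\theta)\ge G_0+t\,[G_0-G(\alpha,\omega)]. \tag{17}
$$
*In particular, if $\mathcal E_0\subset\mathcal E$ and every $\theta\in\mathcal E$ satisfies (16) with $G(\alpha,\omega)\le G_0$, then $\beta(\alpha,\mathcal E)=\beta(\alpha,\mathcal E_0)$. For $m_i\equiv2$ one always has $G(\alpha,\omega)\le\sum_i\omega_i$.*

*Proof.* By (16), $\theta_0\le(\theta+t\omega)/(1+t)$. Therefore Theorem 2 gives
$$
(1+t)G_0\le(1+t)G(\mathcal A,\theta_0)\le G(\mathcal A,\theta)+tG(\mathcal A,\omega)\le G(\mathcal A,\theta)+tG(\alpha,\omega),
$$
which is (17). Under the additional condition, $\mathcal A$ has gain at least $G_0$ on all of $\mathcal E$, and so $\beta(\alpha,\mathcal E)=\beta(\alpha,\mathcal E_0)$.

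For the last claim, let $\omega\ne0$ and $D=\sum_i\omega_i$. Then $\omega$ is a convex combination of the points $De_i$ on the coordinate axes. At each of them the gain of a test of level $\alpha$ is at most $D$. Apply Theorem 2 to the region that is optimal for $\omega$. $\triangle$

For $m_i\ge2$, the equality $\beta(\alpha,\mathcal E)=\beta(\alpha,\mathcal E_0)$ can also be deduced from log-concavity, as for shifts in [2]. The bound (17) requires Theorem 2.

## § 5. Proof of Theorem 1 in the general case

It remains to remove the monotonicity assumption from Lemma 1. For this we use a nonlinear diffusion that acts only where a function increases. It preserves condition (7), nearly preserves the integrals, and makes the functions nearly monotone. The choice of initial data and the maximum principle follow Borell [6]; see also [16].

**1. Reduction to sets.** Suppose that (9) holds for $n=1$. For a Borel function $g$, let $g^*$ be the nonincreasing function determined by
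$$
\{g^*>a\}=\big(0,\Lambda(\{g>a\})\big),\qquad a\ge0 .
$$
It has the same distribution under $\mu_1$ as $g$. By (7), for $a_0,a_1>0$,
$$
\{g_0>a_0\}\#\{g_1>a_1\}\subset\{g>a_0\#a_1\}.
$$
So by (9), the inequalities $g_0^*(x)>a_0$ and $g_1^*(x')>a_1$ imply $g^*(x\#x')>a_0\#a_1$. Hence $g_0^*,g_1^*,g^*$ satisfy (7), and Lemma 1 gives (8).

Thus it suffices to prove (9) for $n=1$. By inner regularity, $A$ and $B$ may be taken compact and of positive measure.

**2. Smooth functions.** Pass to the variables $s=\ln x$ and $w=\ln g$. Then $A,B$ are compact subsets of $\mathbb R$, and we may take $C=(1-\lambda)A+\lambda B$. Denote
$$
f=F',\qquad d\nu=f\,ds,\qquad b(s)=f'(s)/f(s)=1-e^s,\qquad J(w)=F^{-1}\Big(\int F(w)\,d\nu\Big).
$$
Note that $f\le1$, and that $b$ is concave and decreasing.

Call a triple $(w_0,w_1,w)$ *admissible* if
$$
w((1-\lambda)s+\lambda s')\ge(1-\lambda)w_0(s)+\lambda w_1(s')\qquad\text{for all }s,s'.
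$$
Lemma 1 says that
$$
J(w)\ge(1-\lambda)J(w_0)+\lambda J(w_1) \tag{18}
$$
for admissible triples in which $w_0,w_1$ are nonincreasing.

Take $K,L,\varepsilon>0$, and put $c=K-\min(\lambda,1-\lambda)(K+L)$. Let $A^\varepsilon$ denote the closed $\varepsilon$-neighbourhood of $A$. Choose smooth functions such that

- $-L\le w_0\le K$, with $w_0=K$ on $A$ and $w_0=-L$ outside $A^\varepsilon$;
- $-L\le w_1\le K$, with $w_1=K$ on $B$ and $w_1=-L$ outside $B^\varepsilon$;
- $c\le w\le K$, with $w=K$ on $C^\varepsilon$ and $w=c$ outside $C^{2\varepsilon}$.

This triple is admissible. Also,
$$
\int F(w_0)\,d\nu\ge F(K)\nu(A),\qquad \int F(w_1)\,d\nu\ge F(K)\nu(B),\qquad \int F(w)\,d\nu\le\nu(C^{2\varepsilon})+F(c).
$$
So it suffices to prove (18) for this triple, and then to let $L\to\infty$, $K\to\infty$ and $\varepsilon\to0$, in this order.

**3. The diffusion.** Fix a smooth nondecreasing function $j:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. For large $R$ and for $\delta,T>0$, consider on $[-R,R]\times[0,T]$ the equation
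$$
v_t=\big(j'(v_s)+\delta\big)v_{ss}+j(v_s)\,b(s)+\big(j(v_s)v_s+\delta v_s^2\big)\,b(v). \tag{19}
$$
The initial function is one of $w_0,w_1,w$, and the values at $s=\pm R$ are kept constant.

The equation has the form $v_t=(P(v_s))_s+Q(s,v,v_s)$, where $P,Q$ are smooth and
$$
\delta\le P'\le\mathrm{const},\qquad Q(s,v,0)=0,\qquad |Q(s,v,p)|\le\mathrm{const}\,(1+p^2)\ \text{ for bounded }v.
$$
The initial function is smooth and constant near $\pm R$. Under these conditions there is a solution with $v,v_s,v_{ss},v_t$ continuous on the closed rectangle [17, Ch. V, Theorem 6.1]. By the maximum principle, it stays between the minimum and the maximum of its initial function. We denote the three solutions by $w_0(s,t)$, $w_1(s,t)$ and $w(s,t)$.

We show that they are admissible on $[-R,R]$ at every time. Put $z=(1-\lambda)s+\lambda s'$ and
$$
\Delta(s,s',t)=w(z,t)-(1-\lambda)w_0(s,t)-\lambda w_1(s',t).
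$$
Then $\Delta\ge0$ for $t=0$. By the choice of $c$, also $\Delta\ge0$ if $s$ or $s'$ equals $\pm R$.

Suppose that $e^{-t}\Delta$ has a negative minimum. It is attained at interior $s,s'$ and at some $t>0$, and there $\Delta_t\le\Delta<0$. The conditions $\Delta_s=\Delta_{s'}=0$ show that the first space derivatives of the three functions have a common value $p$. The second derivative of $\Delta$ in the direction $(1,1)$ is nonnegative, that is,
$$
w_{ss}\ge(1-\lambda)(w_0)_{ss}+\lambda(w_1)_{ss}.
$$
Hence by (19),
$$
\Delta_t\ge j(p)\big[b(z)-(1-\lambda)b(s)-\lambda b(s')\big]+\big(j(p)p+\delta p^2\big)\big[b(w)-(1-\lambda)b(w_0)-\lambda b(w_1)\big].
$$
The first bracket is nonnegative because $b$ is concave. The second is nonnegative because $b$ is concave and decreasing and $\Delta<0$. The factors in front of both brackets are nonnegative. Thus $\Delta_t\ge0$, which is a contradiction.

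**4. Integrals and monotonicity.** If $v$ solves (19), then $u=F(v)$ satisfies
$$
u_t=\frac1{f(s)}\big(f(s)f(v)j(v_s)\big)_s+\delta u_{ss}.
$$
Let $\chi$ be a smooth function supported in $(-R,R)$, with $0\le\chi\le1$, $|\chi'|\le2$, and $\chi=1$ on $[-R+1,R-1]$. Put
$$
\rho=f\chi,\qquad \eta=2\nu\{|s|>R-1\}+\delta\int|\rho''|\,ds .
$$
For $\Psi(u)=u$ or $\Psi(u)=u^2/2$, integration by parts gives
$$
\frac d{dt}\int\Psi(u)\rho=-\int\Psi''(u)\big[f(v)^2v_sj(v_s)+\delta u_s^2\big]\rho-\int\Psi'(u)f(v)j(v_s)f\chi'+\delta\int\Psi(u)\rho''.
$$
The last two terms together are at most $\eta$ in absolute value.

Given $T\ge2$, choose first $R\ge T$ and then $\delta$ so that $\eta\le T^{-2}$. Then, for each of the three solutions and all $t\le T$,
$$
\Big|\int F(v(s,t))\rho\,ds-\int F(v(s,0))\rho\,ds\Big|\le\frac1T,\qquad
\int_0^T\!\!\int f(v)^2v_sj(v_s)\rho\,ds\,dt\le1. \tag{20}
$$
Hence there is a time $t_T\le T$ at which the inner integrals for $w_0$ and $w_1$ sum to at most $2/T$.

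The values of $w_i$ lie in $[-L,K]$, where $f$ is bounded away from zero. Also, for every $\kappa>0$,
$$
\max(p,0)\le\kappa+pj(p)/j(\kappa).
$$
Therefore, for every fixed $N$,
$$
\int_{-N}^N\max\big(\partial_sw_i(s,t_T),0\big)\,ds\to0\qquad(T\to\infty),\quad i=0,1. \tag{21}
$$

**5. Conclusion.** For $|s|\le N$ put
$$
\tilde w_i(s)=\min_{-N\le s'\le s}w_i(s',t_T),\qquad \tilde w(s)=w(s,t_T).
$$
Extend $\tilde w_i$ by the constant $\tilde w_i(-N)$ for $s<-N$, and by $-\infty$ for $s>N$. Put $\tilde w=+\infty$ for $|s|>N$. The functions $\tilde w_0,\tilde w_1$ are nonincreasing.

The new triple is admissible. It is enough to consider $s,s'\le N$ and $|z|\le N$. If both $s$ and $s'$ lie in $[-N,N]$, the claim follows from subsection 3. If, say, $s<-N$, replace $s$ by $-N$ and decrease $s'$ so that $z$ is unchanged. The new $s'$ is at least $-N$. The value $\tilde w_0(s)$ is unchanged and $\tilde w_1(s')$ does not decrease, so we are in the previous case.

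By Lemma 1, inequality (18) holds for $(\tilde w_0,\tilde w_1,\tilde w)$. By (21), $\tilde w_i-w_i(\cdot,t_T)\to0$ uniformly on $[-N,N]$. Together with (20), this shows that the integrals of $F(\tilde w_0),F(\tilde w_1),F(\tilde w)$ with respect to $\nu$ differ from the initial ones by at most $2\nu\{|s|>N\}+o(1)$. Letting $T\to\infty$ and then $N\to\infty$, we obtain (18) for the initial triple. Theorem 1 is proved. $\triangle$

## APPENDIX

We prove Lemma 2. In both cases we use the fact that the integral of a log-concave function from the left end of its domain to a variable point is log-concave.

**1. The case $m\ge2$.** We must show that $H_m(e^s)$ is log-concave in $s$. With $a=m/2\ge1$,
$$
\Big[\frac d{ds}H_m(e^s)\Big]^{-1}=e^{-s}\int_0^\infty(1+te^{-s})^{a-1}e^{-t}\,dt .
$$
For each $t$ the integrand is log-convex in $s$. By Hölder's inequality, so is the right side. Hence the derivative of $H_m(e^s)$ is log-concave, and therefore so is $H_m(e^s)$.

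**2. The case $m=1$.** We must show that $H_1(v^4/2)=-\ln\mathbf P(|\xi|>v^2)$ is log-concave in $v>0$, where $\xi\sim\mathcal N(0,1)$. Its derivative is $2v\,h(v^2)$, where $h=\Phi'/(1-\Phi)$.

Put $y=v^2$ and $k(y)=y(h(y)-y)$. Since $h'=h(h-y)$,
$$
\frac d{dv}\ln\big(v\,h(v^2)\big)=\frac{1+2k}{v},\qquad
\frac{d^2}{dv^2}\ln\big(v\,h(v^2)\big)=\frac{4yk'-1-2k}{v^2}.
$$
Given $\xi>y$, the variable $\xi-y$ has mean $h-y$ and variance $1-h'$. Its density is decreasing, so it is distributed as $UZ$, where $U$ is uniform on $[0,1]$ and independent of $Z\ge0$. Its second moment is therefore at least $4/3$ times the square of its mean. Hence $1-h'\ge(h-y)^2/3$, and
$$
yk'=k-y^2(1-h')\le k-k^2/3 .
$$
It follows that
$$
4yk'-1-2k\le2k-\tfrac43k^2-1\le-\tfrac14 .
$$
Thus $2v\,h(v^2)$ is log-concave, and therefore so is $H_1(v^4/2)$. $\triangle$
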